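# Online Estimation of the Trimmed Least Squares Risk with Fewer Examples than Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a Mercer kernel with $K(x,x)\le1$, and let examples be i.i.d. with labels in $[-1,1]$. Nothing else is assumed. In the worst case, at least order $1/\lambda$ examples are needed to learn the minimizer of the $\lambda$-regularized least squares risk, or even to estimate its minimum value. We show that the second task becomes easier if a part of the distribution of probability $\delta$ may be trimmed away. To come within $\varepsilon$ of the interval between the trimmed and untrimmed minima, order
$$\frac{\log^2(1/\varepsilon)}{\lambda\log(\delta/\lambda)}$$
examples suffice for a one-pass online algorithm, and are necessary for every batch method. This holds for $\lambda\le\delta\le\lambda^{2/3}$ and $(\lambda/\delta)^{c}\le\varepsilon\le\varepsilon_0$, with absolute constants $c,\varepsilon_0>0$.

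## 1 Introduction

Examples $(x_s,y_s)$ arrive one at a time from an unknown probability measure $\rho$. The algorithm of [Smale and Yao 2004] uses them to approach the function which attains
$$\mathscr E(\lambda)=\min_{f\in\mathscr H_K}\int (y-f(x))^2d\rho+\lambda\|f\|_K^2 .$$
That paper asks how the error depends jointly on $\lambda$ and the sample size $t$, and how it compares with batch learning. Later work sharpened the rates [Ying and Pontil 2008; Tarrès and Yao 2014; Dieuleveut and Bach 2016]. Without assumptions on $\rho$, however, no method can learn when $t\ll1/\lambda$.

We ask whether a learner with so few examples can at least find out how good the best function is. For the exact value the answer is no. Take $K(x,x')=xx'$ on $[0,1]$ and let $\rho$ be the point mass at $(\sqrt\lambda,1)$, so that $\mathscr E(\lambda)=1/2$. Moving mass $\lambda$ to the point $(1,0)$ raises the value to $2(1-\lambda)/(3-\lambda)\approx2/3$. A sample of size $t\ll1/\lambda$ is unlikely to see the change.

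This obstruction says little about prediction, since clipping the predictor to $[-1,1]$ removes the effect of the rare point. We therefore allow a part of $\rho$ of probability $\kappa/t$ to be trimmed. Thus $\kappa$ is the expected number of examples that may be ignored. For $\kappa$ between an absolute constant and $\sqrt t$, and $\lambda$ at most a small multiple of $(\log\kappa)/t$, we prove that the best possible error is
$$\exp\big(-\Theta(1+\sqrt{\lambda t\log\kappa}\,)\big).$$
So the saving over learning is a factor of order $\log\kappa$. It is achieved in one pass, for every bounded kernel and every distribution with bounded labels.

Estimation of learnability from too few examples to learn was studied in [Kong and Valiant 2018], under structural assumptions on the distribution. Logarithmic savings are known from the problem of unseen species [Valiant and Valiant 2011; Orlitsky, Suresh, and Wu 2016; Wu and Yang 2019], which corresponds to one particular kernel.

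Section 2 gives the algorithm and the upper bound, Theorem A. Section 3 derives it from Theorem B, which concerns a reweighted equilibrium, and Section 4 proves Theorem B. Section 5 contains the lower bound, Theorem C, and the sample complexities. Section 6 discusses earlier work. The appendices contain an extrapolation formula and two quoted results.

### 1.1 Notation

Let $X$ be a closed subset of a Euclidean space, and let $z_s=(x_s,y_s)$ be i.i.d. from a probability measure $\rho$ on $Z=X\times[-1,1]$. Let $K$ be a Mercer kernel on $X$ with $K(x,x)\le1$, let $\mathscr H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. These are the standing assumptions.

A *weight* is a measurable function $w:Z\to[0,1]$. Its *defect* is $\int(1-w)d\rho$. Define
$$\mathscr E^w(\lambda)=\min_{f\in\mathscr H_K}\int w\,(y-f(x))^2d\rho+\lambda\|f\|_K^2,\qquad \mathscr E_\delta(\lambda)=\inf\{\mathscr E^w(\lambda): w\text{ has defect}\le\delta\}.$$
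Then $\mathscr E_0=\mathscr E$, and $\mathscr E_\delta$ is a regularized version of least trimmed squares [Rousseeuw 1984].

The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The absolute constant $\kappa_0$ is taken sufficiently large.

## 2 An Online Algorithm for the Minimum Value

Let $\kappa_0\le\kappa\le\sqrt t$. Two absolute constants $\tau\ge1000$ and $\gamma\in(0,1/3]$ will be fixed in Proposition 4.2. Set
$$J=\Big\lfloor\frac{\log\kappa}{1000}\Big\rfloor,\quad m=12J,\quad n=\Big\lfloor\frac tm\Big\rfloor,\quad \mu=\frac{\tau}{\gamma n},\quad \mu_j=\mu\Big(1+\frac jJ\Big)^2,\quad \eta_k=512^{-k}\,\frac{\kappa^{9/10}}t .$$
The algorithm updates a vector $f_s\in\mathscr H_K^J$ of hypotheses, with regularization parameters $M=\operatorname{diag}(\mu_1,\dots,\mu_J)$. Write $\mathbf y=(y,\dots,y)\in\mathbb R^J$, and let $|\cdot|$ be the Euclidean norm.

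There are $m$ stages $I_k=\{(k-1)n+1,\dots,kn\}$. Stage $k$ uses a function $v_k:Z\to[1,\infty)$ and, for each $z$, the bijection of $\mathbb R^J$ given by
$$\Gamma_k(\psi)=(v_k(z)+\eta_k|\psi|^2)\,\psi .$$
Start with $f_1=0$ and $v_1=1$. For $s\in I_k$, define the damped residual $\psi_s:Z\to\mathbb R^J$ and the next iterate by
$$\Gamma_k(\psi_s(z))=\mathbf y-f_s(x),\qquad (I+\gamma M)f_{s+1}=f_s+\gamma\,\psi_s(z_s)K_{x_s}.\tag{1}$$
At the end of the stage, take an independent uniform index $s_k\in I_k$ and put
$$v_{k+1}=v_k+\eta_k|\psi_{s_k}|^2.\tag{2}$$
The output is
$$\hat{\mathscr E}(\lambda)=\sum_{j=1}^J\beta_j(\lambda)\hat V_j,\qquad \hat V_j=\frac1n\sum_{s\in I_m}y_s\,\psi_{s,j}(z_s),\tag{3}$$
where the coefficients $\beta_j(\lambda)$ are given in Lemma A.1.

**Theorem A.** *Let $\kappa_0\le\kappa\le\sqrt t$, and put $\varepsilon(\lambda)=C\exp(-c\sqrt{\lambda t\log\kappa})$. Under the standing assumptions, with probability at least $1-C\kappa^{-c}$, for all $0<\lambda\le(\log\kappa)/t$,*
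$$\mathscr E_{\kappa/t}(\lambda)-\varepsilon(\lambda)\ \le\ \hat{\mathscr E}(\lambda)\ \le\ \mathscr E_{\kappa^{1/4}/t}(\lambda)+\varepsilon(\lambda)\ \le\ \mathscr E(\lambda)+\varepsilon(\lambda).$$
*On the same event there is a single weight $w$, of defect at most $\kappa/t$, with $|\hat{\mathscr E}(\lambda)-\mathscr E^w(\lambda)|\le\varepsilon(\lambda)$ for all these $\lambda$.*

*Remark 2.1.* A small estimate certifies that a good predictor exists for the untrimmed distribution. Indeed, if $\bar f$ is $f$ clipped to $[-1,1]$ and $w$ has defect $\delta$, then
$$\int(y-\bar f)^2d\rho\le\int w(y-f)^2d\rho+4\delta .$$

*Remark 2.2.* Finding that predictor needs order $1/\lambda$ examples. Take $K(x,x')=\mathbf 1\{x=x'\}$ and $k=\lfloor1/\lambda\rfloor$ equally likely points, labelled by random signs. Then $\mathscr E(\lambda)=\lambda k/(1+\lambda k)\le1/2$. Any function computed from $k/4$ examples has expected risk at least $3/4$.

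*Remark 2.3.* If all $\eta_k$ were zero, each coordinate of (1) would be the Smale–Yao iteration with a constant step size. The indices $s_k$ can be drawn in advance, so only $O(\log^2\kappa)$ hypotheses need to be stored. For the linear kernel in dimension $D$, the memory and the work per example are $O(D\log^2\kappa)$. Our constants are large, and we make no claim about practical performance.

## 3 A Reweighted Equilibrium

For a fixed weight, $\mathscr E^w(\lambda)$ can be extrapolated from its values at $\mu_1,\dots,\mu_J$. Extrapolation amplifies errors exponentially in $J$. We therefore need exponentially accurate values, all for the same weight. This is why the $J$ hypotheses share one damping factor in (1).

Let $(Sf)(z)=f(x)$ and $S^*\psi=\int\psi(z)K_x\,d\rho$, acting coordinatewise. These are adjoint contractions between $\mathscr H_K^J$ and $L^2(\rho;\mathbb R^J)$. Define
$$Q_k(z,r)=\max_{\psi\in\mathbb R^J}\Big(2r\cdot\psi-v_k(z)|\psi|^2-\frac{\eta_k}2|\psi|^4\Big).$$
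This is convex in $r$, with Lipschitz gradient $2\Gamma_k^{-1}(r)$. So the strongly convex functional
$$\mathscr P_k(f)=\int Q_k(z,\mathbf y-f(x))\,d\rho+\langle Mf,f\rangle$$
has a unique minimizer $g_k$. With $\phi_k=\Gamma_k^{-1}(\mathbf y-Sg_k)$ we have
$$\Gamma_k(\phi_k)+Sg_k=\mathbf y,\qquad Mg_k=S^*\phi_k.\tag{4}$$

Put $w_k=1/(v_k+\eta_k|\phi_k|^2)$. By (4), $\phi_{k,j}=w_k(y-Sg_{k,j})$, and $g_{k,j}$ attains $\mathscr E^{w_k}(\mu_j)$. It follows that
$$\mathscr E^{w_k}(\mu_j)=\int y\,\phi_{k,j}\,d\rho,\qquad \|g_{k,j}\|_K^2\le1/\mu\le n.\tag{5}$$
In the rest of this section and in Section 4, $w=w_m$. It is a random weight.

**Theorem B.** *We have $\mathbb E\int(1-w)d\rho\lesssim J^2\eta_0$, and for every $j$,*
$$\mathbb E\,|\hat V_j-\mathscr E^w(\mu_j)|\lesssim J^2\,64^{-J}.$$

The next proposition shows that a little further trimming changes almost nothing.

**Proposition 3.1.** *If $w'$ has defect at most $\kappa^{1/4}/t$, then for every $j$,*
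$$0\le\mathscr E^w(\mu_j)-\mathscr E^{ww'}(\mu_j)\le\tfrac32\,8^m\kappa^{-1/20}.$$

*Proof.* The left inequality holds because $ww'\le w$. From $|\psi|^4\ge2|\phi_m|^2|\psi|^2-|\phi_m|^4$ we get
$$Q_m(z,r)\le w|r|^2+\eta_m|\phi_m|^4/2,$$
with equality at $r=\Gamma_m(\phi_m)$. Dropping the quadratic term in the definition of $Q_m$ gives a second bound, $Q_m(z,r)\le\frac32\eta_m^{-1/3}|r|^{4/3}$.

Let $f'_j$ attain $\mathscr E^{ww'}(\mu_j)$. Then $\|f'_j\|_K^2\le n$, so $|\mathbf y-f'(x)|^2\le4Jn\le t$. Combine the two bounds with coefficients $w'$ and $1-w'$ in $\mathscr P_m(g_m)\le\mathscr P_m(f')$. This gives
$$\sum_j\mathscr E^w(\mu_j)\le\sum_j\mathscr E^{ww'}(\mu_j)+\frac32\,\frac{\kappa^{1/4}}t\,\eta_m^{-1/3}t^{2/3}.$$
The last term equals $\frac328^m\kappa^{-1/20}$. □

*Proof.* **(Theorem A.)** By Theorem B,
$$\mathbb E\big[22^J\max_j|\hat V_j-\mathscr E^w(\mu_j)|\big]\lesssim J^3(22/64)^J\lesssim2^{-J}.$$
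By Markov's inequality, with probability at least $1-C\kappa^{-c}$ the quantity in brackets is at most $2^{-J/2}$ and $w$ has defect at most $\kappa/t$.

On this event let $w'$ have defect at most $\kappa^{1/4}/t$. Since $\kappa\ge e^{1000J}$, the bound of Proposition 3.1 multiplied by $22^J$ is at most $2^{-J}$. Also $(\log\kappa)/t\le\mu/2$ and $\mu\lesssim J/t$. Lemma A.1, applied to $ww'$, now gives
$$|\hat{\mathscr E}(\lambda)-\mathscr E^{ww'}(\lambda)|\le2e^{-J\sqrt{\lambda/\mu}}+2^{-J/2}+2^{-J}\le\varepsilon(\lambda).$$
Taking $w'=1$ proves the lower bound and the last assertion. The upper bound follows from $\mathscr E^{ww'}\le\mathscr E^{w'}$ by taking the infimum over $w'$. □

## 4 Proof of Theorem B

The iterates keep fluctuating around $g_k$. We split the fluctuation into linear noise, which is controlled in $L^4$, and a remainder, whose mean square bound is halved at each stage.

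Let $\mathscr F_s$ be generated by the examples before time $s$ and the indices $s_k$ of completed stages. Let $\mathscr G_k=\mathscr F_{(k-1)n+1}$, so that $v_k,g_k,\phi_k$ are $\mathscr G_k$-measurable. For random functions on $Z$ write
$$\|u\|_p^p=\mathbb E\int|u|^pd\rho,\qquad\|u\|_{p,k}^p=\frac1n\sum_{s\in I_k}\|u_s\|_p^p.$$
A norm without a subscript is that of $\mathscr H_K^J$. For fixed $t$ all quantities below are bounded, so all these norms are finite. Put
$$e_k=2^{1-k}J,\qquad\ell_k=(e_k/\eta_k)^{1/4}=4^k\ell_0.$$
From one stage to the next, $\eta_k\ell_k^2$ is divided by 32 and $\eta_k\ell_k^3$ by 8. Put $g_0=0$, $\phi_0=0$ and $\Delta_k=\phi_k-\phi_{k-1}$.

The identity $2(|a|^2a-|b|^2b)\cdot(a-b)=(|a|^2+|b|^2)|a-b|^2+(|a|^2-|b|^2)^2$ gives
$$(\Gamma_k(a)-\Gamma_k(b))\cdot(a-b)\ge v_k|a-b|^2+\tfrac14\eta_k|a-b|^4.\tag{6}$$

For an $\mathscr F_s$-measurable function $a$, let $\xi_s(a)=a(z_s)K_{x_s}-S^*a$. This is a martingale difference with $\mathbb E\|\xi_s(a)\|^2\le\|a\|_2^2$. Each stage $i$ has its own noise process, which starts from $N^i_{(i-1)n+1}=0$ and obeys
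$$(I+\gamma M)N^i_{s+1}=N^i_s+\gamma S^*u^i_s+\gamma\mathbf 1\{s\in I_i\}\,\xi_s(a_s),\qquad u^i_s=-SN_s^i/v_i.\tag{7}$$
Here, for $s\in I_k$,
$$a_s=\sum_{i=1}^k\Delta_i\mathbf 1\{v_k\le16^{k-i}\}+\sum_{i=1}^ku^i_s\mathbf 1\{v_k\le2v_i\}.\tag{8}$$
These equations define $\mathscr F_s$-measurable $N^i_s$ and $a_s$ recursively. The process $N^i$ keeps using $v_i$ after stage $i$ has ended. This preserves its martingale structure, although the later weights depend on it.

Put $A_k=\|v_k^{1/4}a\|_{4,k}$. For $s\in I_k$ define
$$\bar\phi_s=\phi_k+\sum_{i\le k}u_s^i,\qquad b_s=\bar\phi_s-a_s,\qquad\zeta_s=\psi_s-\bar\phi_s,\qquad d^k_s=f_s-g_k-\sum_{i\le k}N^i_s.$$
The last definition is also used at $s=kn+1$. Until the end of the proof of Proposition 4.2, constants do not depend on $\tau$ or $\gamma$.

**Lemma 4.1.** *For $i\le k$ and $s\ge(k-1)n+1$:*

1. $\|v_i^{1/4}u^i\|_{4,k}\lesssim\sqrt\gamma\,16^{i-k}A_i$;
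2. $\mathbb E\langle g_{i,j},N^i_{s,j}\rangle_K^2\le n^{3/2}A_i^2$;
3. $\mathbb E\|N_s^i\|^2\lesssim n\,256^{i-k}\|a\|_{2,i}^2$.

*Proof.* Let $d\pi=d\rho/v_i$ and $Ph=h-\gamma\int h(x)K_x\,d\pi$. Both are $\mathscr G_i$-measurable, and $0\le P\le I$. For $h\in\mathscr H_K$,
$$\gamma\sum_{p\ge0}\int(P^ph)(x)^2d\pi=\sum_{p\ge0}\langle h,P^{2p}(I-P)h\rangle_K\le\|h\|_K^2.\tag{9}$$
By (7),
$$N_s^i=\gamma\sum_{q\in I_i,\ q<s}(I+\gamma M)^{-(s-q)}P^{s-q-1}\xi_q(a_q).$$
Since $(1+\gamma\mu)^n\ge1+\tau\ge16$, the powers of $I+\gamma M$ here have norm at most $\theta=\min(1,16^{1+i-k})$. Orthogonality of martingale differences gives part 3.

Put $\alpha_q=v_i|a_q|^2$, so that $\sum_{q\in I_i}\mathbb E\int\alpha_q^2d\pi=nA_i^4$. Let $h=g_{i,j}$. By (5), $|(P^ph)(x)|^2\le n$. So Cauchy–Schwarz and (9) give
$$\mathbb E\langle h,N^i_{s,j}\rangle_K^2\le\gamma^2\sum_q\mathbb E\int\alpha_q(P^{s-q-1}h)^2d\pi\le\gamma^2(nA_i^4)^{1/2}(n^2/\gamma)^{1/2},$$
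which proves part 2.

For part 1, let $G_p(x,x')=\langle K_x,P^pK_{x'}\rangle_K$. It is symmetric, $|G_p|\le1$, and by (9),
$$\gamma\sum_p\int G_p(x,\cdot)^2d\pi\le1.\tag{10}$$
Fix $x$. Then $N_s^i(x)$ is a sum of martingale differences $X_q\in\mathbb R^J$. Writing $G=G_{s-q-1}(x,\cdot)$ and using $v_i\ge1$, we have
$$\mathbb E[|X_q|^2\mid\mathscr F_q]\le\gamma^2\theta^2\!\int G^2\alpha_q\,d\pi,\qquad\mathbb E[|X_q|^4\mid\mathscr F_q]\le16\gamma^4\theta^4\!\int G^2\alpha_q^2\,d\pi .$$
Apply Lemma B.1 conditionally on $\mathscr G_i$. By Cauchy–Schwarz and (10),
$$\mathbb E[|N^i_s(x)|^4\mid\mathscr G_i]\lesssim\gamma^3\theta^4\sum_q\mathbb E\Big[\int G_{s-q-1}(x,\cdot)^2\alpha_q^2\,d\pi\ \Big|\ \mathscr G_i\Big].$$
Integrate in $x$ against $\pi$, sum over $s\in I_k$, and use (10) in the other variable. The result is
$$\sum_{s\in I_k}\mathbb E\int|N^i_s(x)|^4d\pi\lesssim\gamma^2\theta^4nA_i^4.$$
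This proves part 1, because $|N_s^i(x)|^4d\pi=v_i^3|u^i_s|^4d\rho\ge v_i|u_s^i|^4d\rho$. □

**Proposition 4.2.** *There are absolute constants $\tau$ and $\gamma$ such that, for $1\le k\le m$:*

*(a) $\|\Delta_k\|_4\le\ell_k$, $\ \|v_k^{1/2}\Delta_k\|_2^2\le e_k$, and $\mu\mathbb E\|g_k-g_{k-1}\|^2\le e_k$.*

*(b) $A_k\le4\ell_k$ and $\|b\|_{2,k}^2\lesssim e_k$.*

*(c) $\|\zeta\|_{2,k}^2\le e_k$ and $\|\psi-\phi_k\|_{4,k}\le\ell_k/640$. Moreover $\mu\mathbb E\|d^k_s\|^2$ is at most $6e_k$ for $s=(k-1)n+1$, and at most $e_k$ for $s=kn+1$.*

*Proof.* Pairing (4) with $\phi_1$ gives
$$\|\phi_1\|_2^2+\eta_1\|\phi_1\|_4^4+\mu\|g_1\|^2\le\sqrt J\|\phi_1\|_2 .$$
Hence the left side is at most $J=e_1$, and (a) holds for $k=1$.

Now assume (a) up to $k$, and (b) and (c) up to $k-1$. Then $\|\phi_i\|_4\le2\ell_i$ for $i\le k$, and $\|\psi\|_{4,i}\le3\ell_i$ for $i<k$. By (2),
$$\|v_k-v_i\|_2\le\sum_{l=i}^{k-1}9\eta_l\ell_l^2\le10\,\eta_i\ell_i^2\qquad(i\le k).\tag{11}$$

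*Proof of (b).* By (8) and Lemma 4.1,
$$A_k\le\sum_{i\le k}2^{k-i}\ell_i+C\sqrt\gamma\sum_{i\le k}A_i\le2\ell_k+C\sqrt\gamma\,(A_k+\tfrac43\ell_k).$$
If $C\sqrt\gamma\le1/4$, then $A_k\le4\ell_k$. Consequently
$$\|u^i\|_{4,k}\lesssim\sqrt\gamma\,16^{i-k}\ell_i\qquad(i\le k).\tag{12}$$
The function $b_s$ is given by (8) with the complementary indicators. By (a) and (11),
$$\|\Delta_i\mathbf 1\{v_k>16^{k-i}\}\|_2^2\le16^{i-k}\big(\|v_i^{1/2}\Delta_i\|_2^2+\|v_k-v_i\|_2\|\Delta_i\|_4^2\big)\le11\cdot8^{i-k}e_k.$$
Since $v_k>2v_i$ implies $v_k-v_i>1$, we also have
$$\|u^i\mathbf 1\{v_k>2v_i\}\|_{2,k}^2\le\|v_k-v_i\|_2\|u^i\|_{4,k}^2\lesssim128^{i-k}e_k.$$
Summing the square roots over $i$ proves (b).

*Proof of (c).* Write $d_s=d^k_s$. Subtracting (4) and (7) from (1) gives, for $s\in I_k$,
$$(I+\gamma M)d_{s+1}=d_s+\gamma S^*\zeta_s+\gamma\,\xi_s(\zeta_s+b_s),\tag{13}$$
$$Sd_s=-\big(\Gamma_k(\psi_s)-\Gamma_k(\bar\phi_s)\big)-\omega_s,$$
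where
$$\omega_s=\sum_{i\le k}(v_k-v_i)u^i_s+\eta_k\big(|\bar\phi_s|^2\bar\phi_s-|\phi_k|^2\phi_k\big).$$
By Hölder's inequality, (11) and (12),
$$\|\omega\|_{4/3,k}\lesssim\sqrt\gamma\sum_{i\le k}16^{i-k}\eta_i\ell_i^3+\sqrt\gamma\,\eta_k\ell_k^3\lesssim\sqrt\gamma\,\eta_k\ell_k^3.$$
By (6) and Young's inequality,
$$\mathbb E\int Sd_s\cdot\zeta_s\,d\rho\le-\|\zeta_s\|_2^2-\tfrac18\eta_k\|\zeta_s\|_4^4+\eta_k^{-1/3}\|\omega_s\|_{4/3}^{4/3}.$$
Take mean squares in (13). The terms of order $\gamma^2$ total at most $3\gamma^2\|\zeta_s\|_2^2+2\gamma^2\|b_s\|_2^2$. As $\gamma\le1/3$, we obtain
$$(1+\gamma\mu)\mathbb E\|d_{s+1}\|^2+\gamma\|\zeta_s\|_2^2+\tfrac14\gamma\eta_k\|\zeta_s\|_4^4\le\mathbb E\|d_s\|^2+\gamma r_s,\tag{14}$$
where $r_s=2\eta_k^{-1/3}\|\omega_s\|_{4/3}^{4/3}+2\gamma\|b_s\|_2^2$. The average of $r_s$ over $I_k$ is at most $C\gamma^{2/3}e_k$.

At $s=(k-1)n+1$ we have $d_s^k=d_s^{k-1}+g_{k-1}-g_k$, where $d^0_1=0$. So $\mu\mathbb E\|d_s\|^2\le2e_{k-1}+2e_k=6e_k$ at that time. Summing (14) over $I_k$ gives
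$$\|\zeta\|_{2,k}^2+\tfrac14\eta_k\|\zeta\|_{4,k}^4\le(6/\tau+C\gamma^{2/3})e_k,$$
and iterating (14) gives
$$\mu\mathbb E\|d_{kn+1}\|^2\le(6/16+C\tau\gamma^{2/3})e_k.$$
Finally, $\|\psi-\phi_k\|_{4,k}\le\|\zeta\|_{4,k}+C\sqrt\gamma\,\ell_k$ by (12). Choosing first $\tau$ large and then $\gamma$ small, independently of $k$, proves (c).

*Proof of (a) for $k+1\le m$.* By (2) and (4),
$$\Gamma_{k+1}(\phi_{k+1})-\Gamma_{k+1}(\phi_k)+S(g_{k+1}-g_k)=\big[\eta_k(|\phi_k|^2-|\psi_{s_k}|^2)-\eta_{k+1}|\phi_k|^2\big]\phi_k.$$
By (c), the norm $\|\cdot\|_{4/3}$ of the right side is at most
$$\tfrac{10}{640}\eta_k\ell_k^3+8\eta_{k+1}\ell_k^3=\tfrac14\eta_{k+1}\ell_{k+1}^3.$$
Pair the equation with $\Delta_{k+1}$, and use (6) and $S^*\Delta_{k+1}=M(g_{k+1}-g_k)$. We get
$$\|v_{k+1}^{1/2}\Delta_{k+1}\|_2^2+\tfrac14\eta_{k+1}\|\Delta_{k+1}\|_4^4+\mu\mathbb E\|g_{k+1}-g_k\|^2\le\tfrac14\eta_{k+1}\ell_{k+1}^3\|\Delta_{k+1}\|_4.$$
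This implies $\|\Delta_{k+1}\|_4\le\ell_{k+1}$, and then the rest of (a). □

*Proof.* **(Theorem B.)** We begin with the defect. By (1), at $z=z_s$,
$$f_s(x_s)\cdot\psi_s\le\mathbf y\cdot\psi_s-|\psi_s|^2\le(J-|\psi_s|^2)/2.$$
Therefore $\|f_{s+1}\|^2\le\|f_s\|^2+\gamma J-\gamma(1-\gamma)|\psi_s(z_s)|^2$. Summing over all $s$ gives
$$\|\psi\|_{2,k}^2\le2Jm\qquad(1\le k\le m).\tag{15}$$
Also $\|\phi_m\|_2^2\le J$, by pairing (4) with $\phi_m$. Since
$$1-w\le1/w-1=\sum_{k<m}\eta_k|\psi_{s_k}|^2+\eta_m|\phi_m|^2,$$
the first assertion follows.

Now write $g=g_m$ and $\phi=\phi_m$, and let $s\in I_m$. Multiply the $j$th coordinate of the first equation in (4) by $\psi_{s,j}$, multiply that of (1) by $\phi_j$, and subtract. This gives
$$y(\psi_{s,j}-\phi_j)=\eta_m(|\phi|^2-|\psi_s|^2)\phi_j\psi_{s,j}+g_j(x)\psi_{s,j}-f_{s,j}(x)\phi_j.$$
By (4) and (1), the integral of the last two terms is
$$\langle g_j,S^*\psi_{s,j}-\mu_jf_{s,j}\rangle_K=\big\langle g_j,(\gamma^{-1}+\mu_j)(f_{s+1,j}-f_{s,j})-\xi_s(\psi_{s,j})\big\rangle_K.$$
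In view of (5), $\hat V_j-\mathscr E^w(\mu_j)=T_1+T_2-T_3+T_4$, where, with sums over $s\in I_m$,
$$T_1=\frac1n\sum\Big(y_s\psi_{s,j}(z_s)-\int y\psi_{s,j}d\rho\Big),\qquad T_2=\frac{\eta_m}n\sum\int(|\phi|^2-|\psi_s|^2)\phi_j\psi_{s,j}\,d\rho,$$
$$T_3=\frac1n\sum\langle g_j,\xi_s(\psi_{s,j})\rangle_K,\qquad T_4=\frac{\gamma^{-1}+\mu_j}n\langle g_j,f_{mn+1,j}-f_{(m-1)n+1,j}\rangle_K.$$
We use $n\eta_0\ge\kappa^{3/5}$ and $\eta_0\ell_m^4=2J\cdot256^m$.

The term $T_1$ is an average of martingale differences, so $\mathbb E|T_1|\lesssim m/\sqrt n$ by (15). Hölder's inequality gives $\mathbb E|T_2|\lesssim\eta_m\ell_m^4=e_m$.

For $T_3$, put $W=(1/w-1)|\phi|$. By (11), $\|W\|_{4/3}\lesssim\eta_0\ell_m^3$. From $g_j(x)=y-\phi_j/w$ and $|g_j(x)|\le\sqrt n$ we get
$$g_j(x)^2\lesssim1+|\phi|^2+n^{2/3}W^{2/3}.$$
Since $g$ is $\mathscr G_m$-measurable, $T_3$ is also an average of martingale differences. Thus
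$$\mathbb ET_3^2\le\frac1n\big\|\,|\psi|\,Sg_j\big\|_{2,m}^2\lesssim\frac{\ell_m^4+n^{2/3}\eta_0^{2/3}\ell_m^4}n\lesssim J\,256^m\kappa^{-1/5}.$$

For $T_4$, let $s$ be either of the two endpoint times and write
$$\langle g_j,f_{s,j}-g_j\rangle_K=\langle g_j,d^m_{s,j}\rangle_K+\sum_{i\le m}\langle g_j-g_{i,j},N^i_{s,j}\rangle_K+\sum_{i\le m}\langle g_{i,j},N^i_{s,j}\rangle_K.$$
Proposition 4.2 gives $\mathbb E\|d_s^m\|^2\lesssim ne_m$ and $\mathbb E\|g-g_i\|^2\lesssim ne_i$. Together with (15) and $a=\psi-\zeta-b$, it also gives $\|a\|_{2,i}\lesssim m$. By Cauchy–Schwarz and parts 2 and 3 of Lemma 4.1,
$$\mathbb E|T_4|\lesssim\sqrt{e_m}+m\sum_{i\le m}16^{i-m}\sqrt{e_i}+n^{-1/4}\ell_m\lesssim m\sqrt{e_m}+J^{1/4}4^m\kappa^{-3/20}.$$

Altogether,
$$\mathbb E|\hat V_j-\mathscr E^w(\mu_j)|\lesssim m^2\big(2^{-m/2}+16^m\kappa^{-1/10}\big).$$
Since $m=12J$ and $\kappa\ge e^{1000J}$, this is $\lesssim J^264^{-J}$. □

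## 5 Comparison with Batch Estimators

An estimator in this section is any function of the whole sample, possibly randomized. It may depend on $K$ and on all the parameters. On $X=\mathbb N\times[0,1]$ consider the kernel
$$K((i,a),(j,b))=ab\,\mathbf 1\{i=j\}.$$

**Theorem C.** *Let $\kappa_0\le\kappa\le\sqrt t$ and $0<\lambda\le c(\log\kappa)/t$. For this kernel and any estimator based on $t$ examples, there is a $\rho$ under which, with probability at least $2/5$, the estimate lies at distance at least $c\exp(-C\sqrt{\lambda t\log\kappa})$ from $[\mathscr E_{\kappa/t}(\lambda),\mathscr E(\lambda)]$.*

*Proof.* We combine many copies of the example in the introduction with the moment matching method of [Wu and Yang 2019]. Put
$$k=\lceil\kappa^{3/2}\rceil,\qquad L=\lceil3\log\kappa\rceil,\qquad P=\frac L{8et},\qquad p=\max\Big(\lambda,\frac1{t\log\kappa}\Big).$$
Then $p\le P/2$, $P/p\lesssim\log^2\kappa$, and $kP\lesssim\kappa^{-1/2}\log\kappa$.

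For $u\in[0,P]^k$, define a measure $\nu_u$ as follows. For each $j\le k$ it has mass $1/k$ at $x=(j,\sqrt{kp})$ with label 1, and mass $u_j$ at $x=(j,1)$ with label 0. Let $\rho_u$ be its normalization.

*The value.* Let $F(a,b)=\min_\theta\{a(1-\theta)^2+b\theta^2\}=ab/(a+b)$, which is 1-Lipschitz in each nonnegative variable. If $w\rho_u$ gives masses $\alpha_j,\alpha_j'$ to the two points with index $j$, then
$$\mathscr E^w(\lambda)=\sum_jF\Big(\alpha_j,\frac{\alpha_j'+\lambda}{kp}\Big).$$
Replacing $(\alpha_j,\alpha_j')$ by $(1/k,u_j)$ turns this into
$$G(u)=\frac1k\sum_j\Big(1-\frac p{a+u_j}\Big),\qquad a=\lambda+p\le2p.$$
For every $w$ of defect at most $\kappa/t$, the Lipschitz property gives
$$|\mathscr E^w(\lambda)-G(u)|\le kP+\frac\kappa t+\frac{(kP)^2+\kappa/t}{kp}\lesssim\kappa^{-1/3}.\tag{16}$$

*Two priors.* Let $b=1+2(p+a)/(P-p)$, so that $b-1\le12p/P\le6$. By Lemma B.2 and an affine change of variable, there are probability measures $\pi_0',\pi_1'$ on $[p,P]$ with equal moments up to order $L$, whose integrals of $1/(a+u)$ differ by
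$$\frac{2e^{-L\operatorname{arccosh}b}}{(b+1)(p+a)}\ge\frac1{12p}e^{-5L\sqrt{p/P}}.$$
Here we used $\operatorname{arccosh}b\le\sqrt{2(b-1)}$.

Let $\pi_i$ equal $(p/u)\pi_i'(du)$ on $[p,P]$, with the remaining mass at 0. The moments of $\pi_0$ and $\pi_1$ still agree up to order $L$, and
$$\int\frac{d\pi_i}{a+u}=\frac1a-\frac pa\int\frac{d\pi_i'}{a+u}.$$
Draw the $u_j$ independently from $\pi_i$. The means of $G$ under the two priors differ by
$$\Delta\ge\tfrac1{24}e^{-5L\sqrt{p/P}}\gtrsim e^{-C\sqrt{\lambda t\log\kappa}}.$$
If the constant in the hypothesis on $\lambda$ is small, then $\Delta\gtrsim\kappa^{-1/4}$. Also $\operatorname{Var}G\le1/k$. By (16), the whole interval $[\mathscr E_{\kappa/t}(\lambda),\mathscr E(\lambda)]$ lies within $\Delta/8$ of the prior mean of $G$ with probability $1-o(1)$. Here $o(1)$ is uniform as $\kappa\to\infty$.

*Indistinguishability.* Observe a Poisson process of intensity $2t\nu_u$. Only the counts at the points $(j,1)$ depend on $u$. Their means are at most $\Lambda=2tP=L/(4e)$. Expand the Poisson probabilities in powers of the mean and cancel the terms of degree at most $L$. The two laws of one count are then at $\ell^1$ distance at most
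$$\sum_{i>L}\frac{(2\Lambda)^i}{i!}\le2^{-L}.$$
So the two mixture laws of the process are at total variation distance at most $k2^{-L}=o(1)$.

With probability $1-o(1)$ the process has at least $t$ points. The first $t$ of them, in random order, are then an i.i.d. sample from $\rho_u$. Thus the two mixture laws of a sample of size $t$ are also at distance $o(1)$.

Suppose an estimator came within $\Delta/4$ of the interval with probability above $3/5$ for every $\rho$. Choosing the nearer prior mean would identify either prior with probability at least $3/5-o(1)$. This is a contradiction for large $\kappa_0$. □

Below, the *number of examples needed* is the least sample size that gives success probability $2/3$ for every $K$ and $\rho$ satisfying the standing assumptions. All the upper bounds are attained in one pass.

**Corollary 5.1.** *There are absolute constants $c_1,\varepsilon_0>0$ with the following property. If $\lambda\le\delta\le\lambda^{2/3}$ and $(\lambda/\delta)^{c_1}\le\varepsilon\le\varepsilon_0$, then the number of examples needed to come within $\varepsilon$ of $[\mathscr E_\delta(\lambda),\mathscr E(\lambda)]$ is*
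$$\Theta\Big(\frac{\log^2(1/\varepsilon)}{\lambda\log(\delta/\lambda)}\Big).$$

*Proof.* Let $t$ be $A$ times the expression in parentheses, rounded up, and let $\kappa=t\delta$. For a fixed $A$, take $c_1$ and $\varepsilon_0$ small. Then $\delta/\lambda$ is large, $\log\kappa$ is within a factor 2 of $\log(\delta/\lambda)$, and $\lambda t\le2Ac_1^2\log(\delta/\lambda)$. Also $\delta^2t\le1$, so $\kappa\le\sqrt t$. Thus Theorems A and C apply, with $\lambda t\log\kappa$ comparable to $A\log^2(1/\varepsilon)$. Use Theorem A with a large constant $A$, and Theorem C with a small one. □

The same saving holds for predictors of bounded norm. Let
$$\mathscr R^w(R)=\min_{\|f\|_K\le R}\int w(y-f)^2d\rho,$$
and let $\mathscr R_\delta(R)$ be its infimum over weights of defect at most $\delta$.

**Corollary 5.2.** *Fix $0<\varepsilon\le\varepsilon_0$. As $R\to\infty$, the number of examples needed to come within $\varepsilon$ of $[\mathscr R_{1/R}(R),\mathscr R_0(R)]$ is of order $R^2/\log R$, with constants depending only on $\varepsilon$.*

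*Proof.* By Lagrange duality, $\mathscr R^w(R)=\sup_{\lambda>0}(\mathscr E^w(\lambda)-\lambda R^2)$. Since $\mathscr E^w$ is nondecreasing with values in $[0,1]$, restricting to $\varepsilon/2\le\lambda R^2\le1$ changes the supremum by at most $\varepsilon/2$. Substitute $\hat{\mathscr E}$, with $t=\lceil A(\varepsilon)R^2/\log R\rceil$ and $\kappa=t/R$. For large $A(\varepsilon)$, the last assertion of Theorem A gives the upper bound.

For the lower bound we may take $\varepsilon=\varepsilon_0$. An estimator for radius $R$ yields one for each $R'\le R$, by rescaling the kernel. For $\lambda=R^{-2}$ and any $\delta$,
$$\mathscr E_\delta(\lambda)=\inf_{R'\le R}\big(\mathscr R_\delta(R')+\lambda R'^2\big).$$
Use a grid of mesh $\varepsilon_0$ for $\lambda R'^2$, and take medians of a constant number of repetitions. With probability $2/3$ this comes within $2\varepsilon_0$ of $[\mathscr E_{1/R}(\lambda),\mathscr E(\lambda)]$. For small $\varepsilon_0$, Theorem C with $\kappa=t/R$ shows that $t=\lceil R^2/\log R\rceil$ examples cannot achieve this. □

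The interval can be replaced by a single number if the algorithm chooses the trimming level.

**Corollary 5.3.** *Fix $\varepsilon>0$ and let $\lambda\to0$. From $t=O_\varepsilon(1/(\lambda\log(1/\lambda)))$ examples one can compute, in one pass, a level $\hat\delta\le t^{-1/2}$ and a number which is within $\varepsilon$ of $\mathscr E_{\hat\delta}(\lambda)$ with probability tending to 1.*

*Proof.* Let $N=\lceil2/\varepsilon\rceil$. Run the algorithm in parallel with $\kappa^{(i)}=(\sqrt t)^{4^{-i}}$ for $0\le i\le N$, and clip the outputs $\hat{\mathscr E}_i$ to $[0,1]$. If the constant in $t$ is large, Theorem A gives
$$\hat{\mathscr E}_{i-1}-\varepsilon/2\le\mathscr E_{\kappa^{(i)}/t}(\lambda)\le\hat{\mathscr E}_i+\varepsilon/2\qquad(1\le i\le N).$$
Some $i$ satisfies $\hat{\mathscr E}_i-\hat{\mathscr E}_{i-1}\le1/N$. Output $\hat\delta=\kappa^{(i)}/t$ and $\hat{\mathscr E}_i$. □

## 6 Unseen Species and Related Work

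*Example 6.1.* Let $K(x,x')=\mathbf 1\{x=x'\}$ on $\mathbb N$, let $y=1$, and let $x=j$ have probability $p_j$. Then
$$\mathscr E(\lambda)/\lambda=\sum_j\frac{p_j}{p_j+\lambda}.$$
This is the expected number of distinct species in a sample whose size is geometric on $\{0,1,\dots\}$ with mean $1/\lambda$. The minimizers take values in $[0,1]$, so trimming changes $\mathscr E$ by at most $\delta$. Theorem A with $\kappa=\sqrt t$ therefore predicts this number, normalized by $1/\lambda$, up to the horizon $1/\lambda\asymp t\log t$.

Prediction of unseen species goes back to [Good and Toulmin 1956]. The horizon $t\log t$ is established in [Orlitsky, Suresh, and Wu 2016]. For support size, the logarithmic saving is due to [Valiant and Valiant 2011], and the factor $\log^2(1/\varepsilon)$ to [Wu and Yang 2019]. From this literature we take the pairing of Chebyshev extrapolation with moment matching. A general kernel offers no counts to work with, and rare points can move the value by a constant. Sections 2–4 address these two difficulties.

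For linear regression, [Dicker 2014] and [Verzelen and Gassiat 2018] estimate the unexplained variance from fewer examples than dimensions when the design is Gaussian with known covariance. The closest work is [Kong and Valiant 2018]. It allows an unknown covariance when the inputs are linear images of independent coordinates and the labels follow a linear model with independent noise. It allows arbitrary labels when the covariance is known, or nearly so, and a fourth moment condition holds. The savings there are polynomial in the dimension. Those authors suggest that a fully general version, with arbitrary labels and unknown covariance, is unlikely to hold. For bounded data and regularized or norm-bounded predictors, Theorems A and C determine how much can be saved in that generality.

The stability of extrapolating a population ridge curve from inexact values is studied in [arXiv:2612.50236]. Lemma A.1 is a result of that kind. Damping large residuals and reweighting are classical in robust statistics [Huber 1964]. The comparison of a stochastic recursion with one driven by the averaged operator, as in (7), follows [Aguech, Moulines, and Priouret 2000].

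## Appendix A: An Extrapolation Formula

Let $q_j=\sqrt{\mu_j}$. We use the rational Chebyshev function (see [Borwein and Erdélyi 1995])
$$T(\sigma)=\frac12\Big(\prod_{j=1}^J\frac{q_j-\omega}{q_j+\omega}+\prod_{j=1}^J\frac{q_j+\omega}{q_j-\omega}\Big),\qquad\omega^2=-\sigma.$$
It is even in $\omega$, and hence rational in $\sigma$.

**Lemma A.1.** *For $0<\lambda\le\mu/2$ put*
$$\beta_j(\lambda)=\frac{2\lambda}{(\mu_j-\lambda)\,T(-\lambda)}\prod_{i\ne j}\frac{2J+i+j}{i-j}.$$
*Then $\sum_j|\beta_j(\lambda)|\le22^J$, and for every weight $w$,*
$$\Big|\mathscr E^w(\lambda)-\sum_j\beta_j(\lambda)\mathscr E^w(\mu_j)\Big|\le2e^{-J\sqrt{\lambda/\mu}}.$$

*Proof.* For $\sigma\ge0$ the number $\omega$ is imaginary, so $|T(\sigma)|\le1$. Clearly $T(-\lambda)\ge1$. Since $q_j\le2\sqrt\mu$, we also have
$$T(-\lambda)\ge\tfrac12\exp\Big(2\sqrt\lambda\sum_j1/q_j\Big)\ge\tfrac12e^{J\sqrt{\lambda/\mu}}.$$
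The function $T$ is bounded at infinity. Its poles are simple and lie at the points $-\mu_j$, with residues $2\mu_j\prod_{i\ne j}(q_i+q_j)/(q_i-q_j)$. Partial fractions therefore give
$$\frac\lambda{\lambda+\sigma}\Big(1-\frac{T(\sigma)}{T(-\lambda)}\Big)=\sum_j\beta_j(\lambda)\frac{\mu_j}{\mu_j+\sigma}.\tag{17}$$

Let $L_w$ be the integral operator of $K$ on $L^2(w\rho)$, and let $\nu$ be the spectral measure of the function $y$. Solving the normal equation gives, for every $\lambda'>0$,
$$\mathscr E^w(\lambda')=\big\langle y,\lambda'(L_w+\lambda')^{-1}y\big\rangle_{L^2(w\rho)}=\int_{[0,\infty)}\frac{\lambda'}{\lambda'+\sigma}\,d\nu(\sigma).$$
The measure $\nu$ has mass at most 1. Integrating (17) against it proves the error bound. Finally,
$$\sum_j|\beta_j(\lambda)|\le2\sum_j\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}=\frac{2(8J)^{J-1}}{(J-1)!}\le2\cdot8^{J-1}e^J\le22^J.\qquad\square$$

## Appendix B: Two Quoted Results

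**Lemma B.1.** (Rosenthal–Burkholder inequality; see [Pinelis 1994].) *Let $X_q$ be finitely many martingale differences in a Hilbert space, with $X_q$ measurable for $\mathscr F_{q+1}$ and $\mathbb E[X_q\mid\mathscr F_q]=0$. Then, with an absolute constant,*
$$\mathbb E\Big|\sum_qX_q\Big|^4\lesssim\mathbb E\Big(\sum_q\mathbb E[|X_q|^2\mid\mathscr F_q]\Big)^2+\sum_q\mathbb E|X_q|^4.$$

**Lemma B.2.** (Chebyshev; see [Timan 1963, §2.11], and [Wu and Yang 2019] for the dual form.) *For $b>1$, the error of best uniform approximation of $1/(x+b)$ on $[-1,1]$ by polynomials of degree at most $L$ is $e^{-L\operatorname{arccosh}b}/(b^2-1)$. There are two probability measures on $[-1,1]$, with equal moments up to order $L$, whose integrals of $1/(x+b)$ differ by twice this error.*

## References

Aguech, R., E. Moulines, and P. Priouret (2000). On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim. 39*.

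arXiv:2612.50236. How much is left to learn? Predicting model accuracy beyond the learning curve. Preprint.

Borwein, P. and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities.* Springer.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika 101*.

Dieuleveut, A. and F. Bach (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist. 44*.

Good, I. J. and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika 43*.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist. 35*.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Orlitsky, A., A. T. Suresh, and Y. Wu (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. 113*.

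Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab. 22*.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc. 79*.

Smale, S. and Y. Yao (2004). Online learning algorithms. Preprint; published in *Found. Comput. Math. 6* (2006).

Tarrès, P. and Y. Yao (2014). Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. *IEEE Trans. Inform. Theory 60*.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable.* Pergamon.

Valiant, G. and P. Valiant (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli 24*.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist. 47*. arXiv:1504.01227.

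Ying, Y. and M. Pontil (2008). Online gradient descent learning algorithms. *Found. Comput. Math. 8*.
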